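# Optimal Sparse Covariance Factors with Time-Uniform Guarantees for High-Dimensional Spatio-Temporal Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable spatio-temporal filters store the filtering covariance as a sparse triangular factor. Nag and Katzfuss (2026) compute such a factor by least squares and bound its reverse Kullback–Leibler (KL) divergence. Their bound is a posteriori, contains a squared condition number, and refers to an intermediate approximation at one time point. We obtain a priori bounds relative to the exact Kalman filter that contain no condition number and are uniform over time, observation patterns, and noise variances. The setting is that of elliptic model errors at $n$ quasi-uniform locations in $d$ dimensions, local dynamics, and a forecast covariance bounded by a multiple of the model-error covariance. On any sparsity pattern, the reverse-KL-optimal factor can be computed at a cost that is quasilinear in the size of the pattern. On the nearest-neighbor support pattern with radius parameter $\rho$, its divergence is $O(n\rho^{-d})$, and we prove a matching worst-case lower bound. A sum of about $\rho$ covariance matrices, each with a factor on the same pattern, achieves $O(ne^{-c\rho})$. Keeping a short window of past states thus gives a filter with total KL error $\epsilon$ at every time point and quasilinear cost per step.

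## 1 Introduction

The Kalman filter for a field at $n$ locations propagates a dense $n\times n$ covariance matrix, at a cost of $O(n^3)$ per step. On fine grids, this matrix has to be compressed. Two questions then arise: how accurate can a compressed filtering distribution be after many steps, and can that accuracy be reached quickly?

For a single Gaussian field, sparse Cholesky factorization gives a satisfactory answer. If the covariance is the Green's function of an elliptic operator and the locations are in maximin order, the Cholesky factors of the covariance and precision matrices decay exponentially (Schäfer, Sullivan and Owhadi, 2021). The Vecchia approximation then has KL error $\epsilon$ at a radius $\rho$ of order $\log(n/\epsilon)$ (Schäfer, Katzfuss and Owhadi, 2021). Section 4.1 of the latter paper anticipates that diagonal noise leaves this decay intact. These results do not cover the covariance matrices produced by repeated forecasts and updates.

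Time-uniform guarantees exist for other local filters. Rebeschini and van Handel (2015) analyze block particle filters under a weak-dependence condition. Cheng, Sanz-Alonso and Waniorek (2026) analyze localized ensemble Kalman filters for weakly coupled blocks without model error. A continuous field on a fine grid lies outside both settings, because the correlation between neighbors tends to one.

The closest work is that of Nag and Katzfuss (2026), who build on the hierarchical filter of Jurek and Katzfuss (2022). From a Vecchia prior and an incomplete Cholesky factor $V$ of the posterior precision, they obtain a covariance factor $L$ by minimizing $\Delta=\|I-LV^\top\|_F$. Their main result (Proposition 1) states that, if $\kappa$ is the condition number of $V$ and $\kappa\Delta\le\delta<1$, then

$$
\mathrm{KL}\big(\mathcal N(\nu,LL^\top)\,\|\,\mathcal N(\nu,(VV^\top)^{-1})\big)\le\tfrac12\big(1+(1-\delta)^{-2}\big)\kappa^2\Delta^2. \tag{1}
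$$

Here $\kappa$ can grow with the resolution and with the spread of the noise variances. The bound includes neither the error of $V$ nor the errors inherited from earlier times. They also derive the reverse-KL-optimal factor, but do not use it, because its coarse columns require large linear solves.

We replace (1) by a bound for the entire filtering problem (Theorem 1). The optimal factor for the *exact* filtering distribution can be computed in quasilinear time, and its divergence is at most $Cn\rho^{-d}$ at all times. This rate is sharp (Proposition 3), so the exponential accuracy known for a single field does not survive the forecast step. Exponential accuracy returns if a short window of past states is factorized together with the current one. The main tool is a screening inequality in space and time whose constants do not depend on the noise variances.

Section 2 describes the method and states the results, and Section 3 discusses their scope. All proofs are in Section S1 of the Supplementary Material, which follows the references.

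## 2 Methodology

### 2.1 Model and Overview

Let $\mathbf s_1,\dots,\mathbf s_n$, $n\ge2$, be locations in a bounded Lipschitz domain $\mathcal D\subset\mathbb R^d$. The state-space model is

$$
x_1\sim\mathcal N(\mu_1,Q_1),\qquad x_t=H_tx_{t-1}+w_t,\quad w_t\sim\mathcal N(0,Q_t),\qquad y_{t,i}\mid x_t\overset{\text{ind}}{\sim}\mathcal N(x_{t,i},d_{t,i}).
$$

The noise variances $d_{t,i}\in(0,\infty]$ form the diagonal matrix $D_t$, with $\infty$ marking a missing observation. The exact forecast covariance $\Sigma_t$ and filtering covariance $P_t$ satisfy

$$
\Sigma_1=Q_1,\qquad \Sigma_t=H_tP_{t-1}H_t^\top+Q_t,\qquad W_t:=P_t^{-1}=\Sigma_t^{-1}+D_t^{-1}.
$$

Our results on $P_t$ also apply when the $d_{t,i}$ are the pseudo-variances of a Laplace approximation.

We write $\|v\|_M^2=v^\top Mv$, and $X\approx_\eta Y$ if $(1-\eta)Y\preceq X\preceq(1+\eta)Y$. For covariance matrices, $\mathrm{KL}(X\|Y)$ is the divergence between the corresponding Gaussian distributions with a common mean.

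**Conditions.** Fix an integer $s>d/2$ and a constant $\Lambda\ge2$. For a range parameter $\lambda$, equip $H_0^s(\mathcal D)$ with the norm $\|u\|^2=\int|\nabla^su|^2+\lambda^{-2s}\int u^2$. Throughout, we assume the following for some $0<h\le\lambda\le1$ and all $t$.

- **(C1)** Every point of $\mathcal D$ is within $h$ of a location. The locations are at least $h/\Lambda$ from each other and from $\partial\mathcal D$. Hence $n\asymp h^{-d}$.
- **(C2)** $Q_t$ is the Green's function, evaluated at the locations, of a symmetric bilinear form $a_t$ on $H^s_0(\mathcal D)$. This form satisfies $\Lambda^{-1}\|u\|^2\le a_t(u,u)\le\Lambda\|u\|^2$, and $a_t(u,v)=0$ whenever $u$ and $v$ have disjoint supports.
- **(C3)** $(H_t)_{ik}=0$ if $|\mathbf s_i-\mathbf s_k|>\Lambda h$, and $H_tQ_tH_t^\top\preceq\Lambda Q_t$.
- **(C4)** $\Sigma_t\preceq\Lambda Q_t$.

Conditions (C1) and (C2) are the elliptic setting of the spatial theory cited above, with a variable range. Condition (C3) makes the dynamics local and bounded, and (C4) says that the exact filter does not diverge relative to the model error. By induction, (C4) holds for *every* choice of noise variances if the dynamics are damped in the sense that $H_tQ_{t-1}H_t^\top\preceq(1-1/\Lambda)Q_t$.

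The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $d$, $s$, $\mathcal D$, and $\Lambda$, and may change between occurrences. Costs are counted in exact arithmetic, with unit cost for an entry of $Q_t$, $H_t$, or $D_t$. They exclude the ordering and the neighbor lists, which are computed once in quasilinear time (Schäfer, Sullivan and Owhadi, 2021).

**Trajectory and window.** Fix $t$. Given $y_{1:t}$, the trajectory $x_{1:t}$ has the precision matrix $A$ defined by

$$
x^\top Ax=\sum_{\tau=1}^t\Big(\|x_\tau-H_\tau x_{\tau-1}\|^2_{Q_\tau^{-1}}+\|x_\tau\|^2_{D_\tau^{-1}}\Big),\qquad x_0=0. \tag{2}
$$

The *window of lag $K$* consists of the variables $x_{\tau,i}$ with $\tau\ge t-K$. Our method has three stages. Stage 1 makes $A$ sparse on the window, Stage 2 factorizes inverses of its principal submatrices, and Stage 3 uses these factors to solve the variational problem for $P_t$.

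### 2.2 Ordering and Sparsity Patterns

The locations are in maximin order, with nonincreasing length scales $\ell_1=\infty$ and $\ell_j=\min_{k<j}|\mathbf s_j-\mathbf s_k|$. The support pattern of Nag and Katzfuss (2026) is

$$
S_\rho^L=\{(i,j):j\le i,\ |\mathbf s_i-\mathbf s_j|<\rho\ell_j\},
$$

and it has $O(\rho^d\log n)$ entries per row.

Let $S$ be any lower-triangular pattern containing the diagonal, and let $\mathcal M(S)$ be the set of matrices supported on it. Put $\mathcal I_j=\{i:(i,j)\in S\}$ and $\mathcal F_j=\{i>j:(i,j)\notin S\}$. The best accuracy possible on $S$ is

$$
\mathrm{OPT}_t(S)=\min_{L\in\mathcal M(S)}\mathrm{KL}(LL^\top\|P_t).
$$

For a precision matrix $W$ and $L_{jj}>0$, the divergence $\mathrm{KL}(LL^\top\|W^{-1})$ equals $\sum_j(\frac12\|L_{:,j}\|_W^2-\log L_{jj})$ up to a constant. Its minimizer is (Nag and Katzfuss, 2026, Sec. S2)

$$
L_{\mathcal I_j,j}=Xe_j/(e_j^\top Xe_j)^{1/2},\qquad X=(W_{\mathcal I_j,\mathcal I_j})^{-1}. \tag{3}
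$$

Let $\operatorname{corr}(\mathcal X,\mathcal Y\mid\mathcal Z)$ denote the largest canonical correlation between two sets of Gaussian variables given a third. For $x\sim\mathcal N(0,W^{-1})$, the minimizer has $L_{jj}^2=\operatorname{Var}(x_j\mid x_{1:j-1},x_{\mathcal F_j})$, while $\det W^{-1}=\prod_j\operatorname{Var}(x_j\mid x_{1:j-1})$. The minimum therefore equals

$$
-\tfrac12\sum_j\log(1-\delta_j^2),\qquad \delta_j=\operatorname{corr}(x_j,x_{\mathcal F_j}\mid x_{1:j-1}). \tag{4}
$$

### 2.3 Screening in Space and Time

Call a set of points *$r$-dense in $U$* if every point of $U$ is within $r$ of that set or of $\mathbb R^d\setminus\mathcal D$.

**Proposition 1 (Space-time screening).** *There are constants $C_0\ge1$ and $q\in(0,1)$, depending only on $d,s,\mathcal D,\Lambda$, with the following property. Let $U\subset\mathbb R^d$ be closed and nonempty, let $k\ge0$ and $p\ge1$ be integers, and let $r\ge h$. Define*

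$$
\mathcal X=\{x_{\tau,i}:\tau\ge t-k,\ \mathbf s_i\in U\},\qquad
\mathcal Y=\{x_{\tau,i}:\tau\le t-k-p\ \text{ or }\ \operatorname{dist}(\mathbf s_i,U)\ge C_0pr\}.
$$

*Let $\mathcal Z$ be a set of variables in $x_{1:t}$ whose locations, at each time $\tau>t-k-p$, are $r$-dense in $\{\mathbf s:0<\operatorname{dist}(\mathbf s,U)\le C_0pr\}$. Then, given $y_{1:t}$,*

$$
\operatorname{corr}(\mathcal X,\mathcal Y\mid\mathcal Z)\le q^p.
$$

The proof adapts the cutoff arguments of numerical homogenization (Målqvist and Peterseim, 2014) and kernel interpolation (Hangelbroek, Narcowich and Ward, 2010) to the form (2).

Taking $U=\mathbb R^d$ and $k=0$ shows that the filter forgets exponentially fast. In particular, $P_t^K=\operatorname{Cov}(x_t\mid x_{1:t-K-1},y_{1:t})$ satisfies

$$
(1-q^{2K+2})P_t\preceq P_t^K\preceq P_t. \tag{5}
$$

The matrix $P_t^K$ is the time-$t$ block of the inverse of the window submatrix of $A$.

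### 2.4 Stage 1: Prior Approximation via Local Regression

Stages 1 and 2 use a tolerance $\eta\in(0,1/2)$ and the working radius $\rho_*=C\log((K+1)n/\eta)$, with $C$ sufficiently large. Let $\mathcal N_i=\{k:|\mathbf s_k-\mathbf s_i|<\rho_*h\}$. For each $\tau$ in the window, we approximate column $i$ of $Q_\tau^{-1}$ by $([Q_\tau]_{\mathcal N_i,\mathcal N_i})^{-1}e_i$, padded with zeros, and symmetrize the resulting matrix. Substitution in (2) gives a sparse approximation $\widetilde A$ of the window submatrix of $A$, at a cost of $O((K+1)n\rho_*^{3d})$.

### 2.5 Stage 2: Inverse Factorization via Reorthogonalization

Let $M$ be a positive definite $N\times N$ matrix with unit diagonal, and fix a lower-triangular pattern. We construct $B$ with $BB^\top\approx M^{-1}$ from the last column to the first. For $j=N,\dots,1$, set

$$
v=T_j\big(I-B_{>j}B_{>j}^\top M\big)^2e_j,\qquad B_{:,j}=v/\|v\|_M. \tag{6}
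$$

Here $B_{>j}$ contains the columns already computed, and $T_j$ sets the entries outside $\mathcal I_j$ to zero. Since $v_j=1$, the recursion cannot break down.

This is Gram–Schmidt orthogonalization in the $M$-inner product with dropping, as in Benzi, Meyer and Tůma (1996), combined with a second pass (cf. Rozložník et al., 2012). The second pass squares the error inherited from the later columns. Hackbusch, Khoromskij and Tyrtyshnikov (2008) use quadratic convergence in a similar way to absorb truncation errors.

Given a set $\mathcal I$ of window variables, we order it by location, and by time within each location. The column of $x_{\sigma,j}$ is supported on that variable and the later variables $x_{\tau,i}$ with $(i,j)\in S^L_{\rho_*}$. We call this the *window pattern* of radius $\rho_*$. We scale $\widetilde A_{\mathcal I,\mathcal I}$ to unit diagonal, apply (6), undo the scaling, and denote the result by $B_{\mathcal I}$.

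**Proposition 2 (Stage 2 is stable).**

*(a) Let $\gamma\ge\max\{N,\|M^{-1}\|_2\}$, and let $\delta=\max_j\delta_j$ be given by (4) with $W=M$. If $\delta\le\gamma^{-4}/144$, then $\|I-B^\top MB\|_2\le12\gamma^2\delta$.*

*(b) For every set $\mathcal I$ of window variables, $\widetilde A_{\mathcal I,\mathcal I}\approx_\eta A_{\mathcal I,\mathcal I}$ and $B_{\mathcal I}B_{\mathcal I}^\top\approx_\eta(A_{\mathcal I,\mathcal I})^{-1}$. The factor $B_{\mathcal I}$ has $O((K+1)\rho_*^{d+1})$ nonzeros per row and costs $O(|\mathcal I|(K+1)^2\rho_*^{2d+2})$.*

Part (b) holds for sets $\mathcal I$ of any shape, at a cost proportional to their size. This makes the large solves in (3) affordable, because their sizes add up to $|S|$.

### 2.6 Stage 3: Covariance Recovery via Reverse KL

**Algorithm 1** (Optimal factor on a pattern $S$, with accuracy $\epsilon$).

1. Set $\eta=c\epsilon/n$ and $K=\lceil C\log(1/\eta)\rceil$, and run Stage 1.
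2. Let $\mathcal P$ be the set of window variables before time $t$. Compute $Y=\widetilde A_{t,\mathcal P}B_{\mathcal P}$, and represent $\widetilde W=\widetilde A_{t,t}-YY^\top$ implicitly.
3. For each $j$ in parallel, regard $\mathcal I=\mathcal I_j$ as a set of variables at time $t$, and compute $B_{\mathcal I}$. Starting from $v=0$, repeat
$$v\leftarrow v+\tfrac12B_{\mathcal I}B_{\mathcal I}^\top\big(e_j-\widetilde W_{\mathcal I,\mathcal I}\,v\big)$$
a total of $\lceil4\Lambda\log(1/\eta)\rceil$ times. Set $\widehat L_{\mathcal I,j}=v/\sqrt{v_j}$.

**Theorem 1 (Time-uniform control of the reverse KL).** *Under (C1)–(C4), the following statements hold for every $t$.*

*(a) For every lower-triangular pattern $S$ containing the diagonal and every $\epsilon\in(0,1/2)$, Algorithm 1 takes $O(|S|\log^{3d+4}(n/\epsilon))$ operations and returns $\widehat L\in\mathcal M(S)$ with*

$$
\mathrm{KL}(\widehat L\widehat L^\top\|P_t)\le\mathrm{OPT}_t(S)+\epsilon.
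$$

*(b) For $\rho\ge C$,*

$$
\mathrm{OPT}_t(S_\rho^L)\le Cn\rho^{-d}.
$$

*(c) For $\rho\ge C$ and $K=\lceil\rho\rceil$, one can compute $L_0,\dots,L_K\in\mathcal M(S_\rho^L)$ in $O(n(\rho+\log n)^{3d+7})$ operations such that*

$$
\mathrm{KL}\Big(\sum_{k=0}^KL_kL_k^\top\,\Big\|\,P_t\Big)\le Cne^{-c\rho}.
$$

By (a), no method that stores its covariance factor on $S$ can improve on $\widehat L$ by more than $\epsilon$ in reverse KL. For $S=S^L_\rho$, this includes the filter of Nag and Katzfuss (2026). By (b), a fixed radius gives a fixed error per location, however fine the grid, long the time series, or uneven the noise. The factors in (c) are the time-$t$ rows of the optimal factor for the whole window.

**Remark 1 (Arbitrary $V$).** The bound (1) does not need (C1)–(C4), and it can also be sharpened in that generality. Suppose only that $\Delta<1$, and put $\alpha_i=V_{ii}L_{ii}$, so that $\sum_i(\alpha_i-1)^2\le\Delta^2$. Because $V^\top L$ is triangular with diagonal entries $\alpha_i$,

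$$
\mathrm{KL}\big(LL^\top\|(VV^\top)^{-1}\big)=\tfrac12\|V^\top L-I\|_F^2+\sum_i(\alpha_i-1-\log\alpha_i)\le\tfrac12\Big(\kappa^2+\frac1{1-\Delta}\Big)\Delta^2.
$$

The inequality uses $\|V^\top L-I\|_F\le\kappa\Delta$ and $\alpha-1-\log\alpha\le(\alpha-1)^2/(2\min\{\alpha,1\})$.

### 2.7 Lower Bounds for a Single Factor

**Proposition 3 (The polynomial rate is sharp).** *Let the locations satisfy (C1), and let $C\le\rho\le cn^{1/d}$.*

*(a) There is a model satisfying (C2)–(C4) for which $\mathrm{OPT}_2(S^L_\rho)\ge cn\rho^{-d}$.*

*(b) Let $Q_t=Q$ be any matrix satisfying (C2) with $\lambda=1$, and let $H_t=I/2$. There is a set of locations such that, if the only data are sufficiently precise observations on this set at time $1$, then $\mathrm{OPT}_2(S_\rho^L)\ge cn\rho^{d-4s}$.*

Part (a), whose model depends on $\rho$, matches Theorem 1(b) up to a constant. Part (b) shows that exponential accuracy fails even for a fixed covariance function and the simplest autoregressive dynamics. In that model, bounded total error for all observation patterns requires $\rho\ge cn^{1/(4s-d)}$.

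It is well known that marginalizing the past destroys conditional independence (Boyen and Koller, 1998). Here, the variables $x_{t,1:j-1}$ screen the current field, but dependence can still travel through earlier states. Theorem 1(c) avoids this by conditioning on the coarse locations at all times in the window.

### 2.8 The Filtering Algorithm

If a triangular factor is not required, Stages 1 and 2 already give a complete filter.

**Algorithm 2** (Window filter). At each time $t$, run Stages 1 and 2 with $\mathcal I$ equal to the whole window, and let $F_t$ consist of the time-$t$ rows of $B_{\mathcal I}$. With $\widehat\mu_1=\mu_1$ and $\widehat\mu_t=H_t\widehat\nu_{t-1}$, set

$$
\widehat\nu_t=\widehat\mu_t+F_tF_t^\top D_t^{-1}(y_t-\widehat\mu_t).
$$

**Proposition 4 (Accuracy of means and covariances).** *Suppose that all $d_{t,i}\ge d_*$ for some $d_*\in(0,1]$, and let $\nu_t$ be the exact filtering mean. For $\epsilon\in(0,1/2)$, take $\eta=c(\epsilon d_*/n)^{1/2}$ and $K=\lceil C\log(1/\eta)\rceil$. Then each step of Algorithm 2 costs $O(n\log^{3d+4}(n/(\epsilon d_*)))$, and*

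$$
\sup_{t\ge1}\ \mathbb E\,\mathrm{KL}\big(\mathcal N(\widehat\nu_t,F_tF_t^\top)\,\|\,\mathcal N(\nu_t,P_t)\big)\le\epsilon,
$$

*where the expectation is over the data under the model.*

## 3 Conclusions

Under (C1)–(C4), the best sparse covariance factor of the exact filter can be computed in quasilinear time. Its worst-case reverse KL error on the nearest-neighbor support pattern is of exact order $n\rho^{-d}$, uniformly in time. A window of past states turns this polynomial rate into an exponential one.

The results are theoretical. Our cost bounds have higher logarithmic powers than the $O(n\log^3n)$ cost of Nag and Katzfuss (2026) at fixed $\rho$, and we have not compared running times. The conditions also exclude fractional orders $s$, fields without boundary conditions, and undamped dynamics for which (C4) fails. In particular, they do not cover the two-dimensional exponential covariance in their experiments.

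---

# Supplementary Material

## S1 Proofs

We identify $H_0^s(\mathcal D)$ with the functions in $H^s(\mathbb R^d)$ that vanish outside $\mathcal D$. Write $\underline u=(u(\mathbf s_i))_{i\le n}$, let $\|u\|_{\mathcal B}$ be the norm with the integrals restricted to $\mathcal B$, and put $\beta=2s-d\ge1$. We use four standard facts.

**Scattered zeros.** By the inequality of Narcowich, Ward and Wendland (2005), applied to a ball and rescaled, there is $b=b(d,s)\ge1$ with the following property. If $\mathcal B$ is a ball of radius $br$, and $u\in H^s(\mathcal B)$ has a zero in every closed ball of radius $r$ contained in $\mathcal B$, then

$$
\int_{\mathcal B}|\nabla^ku|^2\le Cr^{2(s-k)}\int_{\mathcal B}|\nabla^su|^2,\qquad0\le k\le s. \tag{S1}
$$

The embedding $H^s\subset C^{1/2}$ then gives, for $\mathbf s,\mathbf s'\in\mathcal B$,

$$
u(\mathbf s)^2\le Cr^\beta\|u\|_{\mathcal B}^2,\qquad(u(\mathbf s)-u(\mathbf s'))^2\le Cr^{\beta-1}|\mathbf s-\mathbf s'|\,\|u\|_{\mathcal B}^2. \tag{S2}
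$$

By scaling, (S2) also holds without any zeros when $\mathcal B$ has radius $r=\lambda$.

**Cutoffs.** Let $0\le\chi\le1$ be smooth, with $|\nabla^k\chi|\le Cr^{-k}$ for $k\le s$. If the zeros of $u\in H_0^s(\mathcal D)$ are $r$-dense in the $br$-neighborhood of $\operatorname{supp}\nabla\chi$, then

$$
\|\chi u\|\le C\|u\|. \tag{S3}
$$

This follows from the Leibniz rule and (S1), after covering $\operatorname{supp}\nabla\chi$ by balls of radius $br$ centered in it, with bounded overlap.

**Green's matrices.** We have $\|v\|^2_{Q_t^{-1}}=\min\{a_t(u,u):\underline u=v\}$, so all the $Q_t$ are comparable up to constants. Interpolation by disjoint bumps of radius $h/(3\Lambda)$, and (S2) with $r=\lambda$, give

$$
ch^\beta I\preceq Q_t\preceq CnI,\qquad(Q_t)_{ii}\le C. \tag{S4}
$$

**Cholesky columns.** Let $z_j$ be column $j$ of the lower-triangular Cholesky factor of $W^{-1}$. In the $W$-inner product, $z_j$ is the normalized representer of the $j$th coordinate among vectors supported on $\{j,j+1,\dots\}$. Its projection on the vectors supported on $\mathcal I_j$ has squared norm $\operatorname{Var}(x_j\mid x_{1:j-1},x_{\mathcal F_j})/\operatorname{Var}(x_j\mid x_{1:j-1})=1-\delta_j^2$. Hence

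$$
\delta_j=\min\{\|z_j-v\|_W:\operatorname{supp}v\subset\mathcal I_j\}. \tag{S5}
$$

### Proof of Proposition 1

We first compare $A$ with a block-diagonal matrix. We then pass to a function space in which it has finite range, and finally iterate a cutoff.

*Step 1: comparison.* Let $\theta=(1-1/\Lambda)^{1/2}$. By (C4),

$$
H_{\tau+1}P_\tau H_{\tau+1}^\top=\Sigma_{\tau+1}-Q_{\tau+1}\preceq\theta^2\Sigma_{\tau+1}. \tag{S6}
$$

The smoothing gain $J_\tau=P_\tau H_{\tau+1}^\top\Sigma_{\tau+1}^{-1}$ therefore satisfies $J_\tau^\top W_\tau J_\tau\preceq\theta^2\Sigma_{\tau+1}^{-1}\preceq\theta^2W_{\tau+1}$.

Given $x_{\tau+1:t}$ and $y_{1:t}$, the state $x_\tau$ has mean $J_\tau x_{\tau+1}$ plus a constant, and precision $W_\tau+H_{\tau+1}^\top Q_{\tau+1}^{-1}H_{\tau+1}\succeq W_\tau$. Factorizing the posterior backward in time gives, for every vector $x$,

$$
x^\top Ax\ge\|x_t\|^2_{W_t}+\sum_{\tau<t}\|x_\tau-J_\tau x_{\tau+1}\|^2_{W_\tau}.
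$$

Also, $\|x_\tau\|_{W_\tau}\le\|x_\tau-J_\tau x_{\tau+1}\|_{W_\tau}+\theta\|x_{\tau+1}\|_{W_{\tau+1}}$. Young's convolution inequality yields $\sum_\tau\|x_\tau\|_{W_\tau}^2\le(1-\theta)^{-2}x^\top Ax$. Since $W_\tau\succeq\Lambda^{-1}Q_\tau^{-1}+D_\tau^{-1}$, we obtain the lower bound in

$$
c\bigoplus_\tau(Q_\tau^{-1}+D_\tau^{-1})\preceq A\preceq C\bigoplus_\tau(Q_\tau^{-1}+D_\tau^{-1}). \tag{S7}
$$

The upper bound holds because (C3) gives $\|H_\tau v\|^2_{Q_\tau^{-1}}\le\Lambda\|v\|^2_{Q_\tau^{-1}}$.

*Step 2: a local extension operator.* Take a smooth partition of unity $(\phi_m)$ of $\mathbb R^d$ with $|\nabla^k\phi_m|\le Ch^{-k}$, subordinate to balls $\mathcal B_m$ of radius $bh$ with bounded overlap. For $v\in\mathbb R^n$, let $E_mv$ minimize $\|\cdot\|_{\mathcal B_m}$ among the functions in $H^s(\mathcal B_m)$ that vanish outside $\mathcal D$ and interpolate $v$ at the locations in $\mathcal B_m$. Put $Ev=\sum_m\phi_mE_mv$.

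The map $E$ is linear, $\underline{Ev}=v$, and $(Ev)(\mathbf s)$ depends only on the entries at locations within $2bh$ of $\mathbf s$. If $\underline u=v$, then (S1) applies to $E_mv-u$ with $r=h$, and $\|E_mv-u\|_{\mathcal B_m}\le2\|u\|_{\mathcal B_m}$. Summing over $m$ gives $\|Ev-u\|\le C\|u\|$. Minimizing over $u$, we obtain $\|Ev\|\le C\|v\|_{Q_\tau^{-1}}$.

On $H_0^s(\mathcal D)^t$, define the Hilbert norm

$$
\|u\|_*^2=\sum_{\tau=1}^t\Big(a_\tau(\partial_\tau u,\partial_\tau u)+\|\underline u_\tau\|^2_{D_\tau^{-1}}\Big),\qquad\partial_\tau u=u_\tau-EH_\tau\underline u_{\tau-1},\quad u_0=0.
$$

Among the $u$ with $\underline u=x$, the functions $\partial_\tau u$ range freely over the interpolants of $x_\tau-H_\tau x_{\tau-1}$. Thus

$$
x^\top Ax=\min\{\|u\|_*^2:\underline u=x\}. \tag{S8}
$$

Moreover,

$$
c\|u\|_*^2\le\sum_\tau\Big(\|u_\tau\|^2+\|\underline u_\tau\|^2_{D_\tau^{-1}}\Big)\le C\|u\|_*^2. \tag{S9}
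$$

The first inequality follows from the boundedness of $E$ and $H_\tau$. For the second, use $\|u_\tau\|\le\|\partial_\tau u\|+C\|\underline u_{\tau-1}\|_{Q_{\tau-1}^{-1}}$ together with (S7) and (S8).

*Step 3: iteration.* Let $\mathcal H$ be the subspace of $u$ with $u_\tau(\mathbf s_i)=0$ for all $x_{\tau,i}\in\mathcal Z$. By (S8), the representers in $\mathcal H$ of the evaluations $u\mapsto u_\tau(\mathbf s_i)$ have as their Gram matrix the posterior covariance given $\mathcal Z$. Let $f$ and $g$ be linear combinations of the representers for $\mathcal X$ and $\mathcal Y$, respectively. We must show that $|\langle f,g\rangle_*|\le q^p\|f\|_*\|g\|_*$.

Put $C_0=7(2b+\Lambda)$. For $m\ge0$, let $\mathcal H_m$ consist of the $u\in\mathcal H$ such that $u_\tau(\mathbf s)=0$ whenever $\tau\ge t-k-m$ and $\operatorname{dist}(\mathbf s,U)\le C_0mr$. These spaces decrease with $m$, and $f\perp\mathcal H_0$.

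For $0\le m<p$, choose a cutoff $\chi_m$ at scale $r$ that equals one where $\operatorname{dist}(\cdot,U)\le C_0(m+\frac13)r$ and zero where $\operatorname{dist}(\cdot,U)\ge C_0(m+\frac23)r$. Define $\Phi_m:\mathcal H\to\mathcal H$ by $(\Phi_mu)_\tau=\chi_mu_\tau$ for $\tau\ge t-k-m$, and $(\Phi_mu)_\tau=0$ otherwise. It has three properties.

1. $u-\Phi_mu\in\mathcal H_m$, by construction.
2. $\|\Phi_mu\|_*^2\le C_1\|u\|_*^2$ for a constant $C_1>1$. This follows from (S9), (S3), and the density assumption. The noise terms in (S9) can only decrease, because $D_\tau$ is diagonal.
3. $\Phi_mu\perp\mathcal H_{m+1}$. To see this, let $v\in\mathcal H_{m+1}$. For $\tau<t-k-m$, we have $\partial_\tau\Phi_mu=0$. For the other $\tau$, the supports of $\partial_\tau\Phi_mu$ and $\partial_\tau v$ are disjoint, because $EH_\tau$ has range at most $(2b+\Lambda)h<C_0r/6$. The noise terms vanish as well.

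Set $f_0=f$ and $f_{m+1}=f_m-C_1^{-1}\Phi_mf_m$. By property 3 and induction, $f_m\perp\mathcal H_m$. Property 1 then gives $\langle f_m,\Phi_mf_m\rangle_*=\|f_m\|_*^2$, and property 2 gives

$$
\|f_{m+1}\|_*^2\le(1-1/C_1)\|f_m\|_*^2.
$$

Each $\Phi_mf_m$ with $m<p$ vanishes at the space-time points of $\mathcal Y$, so it is orthogonal to $g$. Hence $\langle f,g\rangle_*=\langle f_p,g\rangle_*$, and the claim follows with $q=(1-1/C_1)^{1/2}$. ∎

### Proof of Proposition 2

For (a), let $z_j$ be the Cholesky columns of $M^{-1}$, which are $M$-orthonormal. We show by downward induction that

$$
\|B_{:,j}-z_j\|_M\le4\gamma\delta. \tag{S10}
$$

Suppose that this holds for all columns after $j$. The matrix with columns $M^{1/2}(B_{:,i}-z_i)$, $i>j$, then has norm at most $4\gamma^{3/2}\delta\le1$, so

$$
\sigma:=\|I-B_{>j}^\top MB_{>j}\|_2\le12\gamma^{3/2}\delta. \tag{S11}
$$

Let $\mathcal V=\operatorname{span}\{e_i:i>j\}$ and $\bar z=z_j/(z_j)_j$. The vector $\bar z$ is the $M$-orthogonal projection of $e_j$ on the $M$-orthogonal complement of $\mathcal V$. Hence $e_j-\bar z\in\mathcal V$ and $\|e_j-\bar z\|_M\le1$. Also, $\|\bar z\|_M\ge\gamma^{-1/2}$ because $\bar z_j=1$.

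The matrix $G=I-B_{>j}B_{>j}^\top M$ fixes $\bar z$. Its restriction to $\mathcal V$ is $M$-self-adjoint with norm $\sigma$, because the columns of $B_{>j}$ form a basis of $\mathcal V$. Therefore

$$
\|G^2e_j-\bar z\|_M\le\sigma^2\le144\gamma^{7/2}\delta^2\|\bar z\|_M\le\delta\|\bar z\|_M.
$$

The spectrum of $M$ lies in $[1/\gamma,\gamma]$, so $T_j$ and $I-T_j$ have $M$-norm at most $\gamma$. By (S5), $\|(I-T_j)\bar z\|_M\le\gamma\delta\|\bar z\|_M$. Together, these bounds give $\|T_jG^2e_j-\bar z\|_M\le2\gamma\delta\|\bar z\|_M$. Normalization at most doubles a relative error, which proves (S10). The argument for (S11), applied to all columns, proves (a).

For (b), we begin with Stage 1. Let $w\sim\mathcal N(0,Q_\tau)$. The Stage-1 column is the $Q_\tau$-orthogonal projection of $Q_\tau^{-1}e_i$ on the vectors supported on $\mathcal N_i$. Its squared error in the $Q_\tau$-norm is

$$
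\frac1{\operatorname{Var}(w_i\mid w_{-i})}-\frac1{\operatorname{Var}(w_i\mid w_{\mathcal N_i\setminus\{i\}})}=(Q_\tau^{-1})_{ii}\operatorname{corr}(w_i,w_{\mathcal N_i^c}\mid w_{\mathcal N_i\setminus\{i\}})^2.
$$

The locations other than $\mathbf s_i$ are $4h$-dense in $\mathbb R^d$. Apply Proposition 1 to a model with one time point and no data, taking $U=\{\mathbf s_i\}$, $r=4h$, and the largest $p$ with $(C_0p+1)r<\rho_*h$. This bounds the correlation by $Ce^{-c\rho_*}$. By (S4), the symmetrized approximation of $Q_\tau^{-1}$ has relative spectral error at most $\eta'=n^Ce^{-c\rho_*}$. By (2), $\widetilde A_{\mathcal I,\mathcal I}\approx_{\eta'}A_{\mathcal I,\mathcal I}$.

Next, $A_{\mathcal I,\mathcal I}$ is the precision of $\mathcal I$ given all other variables. Consider the column of a variable at $\mathbf s_j$, $j\ge2$, in the window pattern of any radius $\rho\ge C$. The variables conditioned on in (4) include those at $\mathbf s_1,\dots,\mathbf s_{j-1}$ at *all* times. By the maximin property and (C1), these locations are $(1+\Lambda)\ell_j$-dense in $\mathbb R^d$. Proposition 1 with $U=\{\mathbf s_j\}$ and $k=t$ shows that the correlation in (4) is at most

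$$
q^{\lfloor\rho/(C_0(1+\Lambda))\rfloor}\le e^{-c\rho}. \tag{S12}
$$

For $j=1$, no entries are omitted and the correlation is zero.

The quantity $1-\delta_j^2$ is a ratio of diagonal entries of the inverses of two principal submatrices. Replacing $A$ by $\widetilde A$ therefore increases $\delta_j^2$ by at most $2\eta'$, and diagonal scaling does not change it. Thus $\delta\le n^Ce^{-c\rho_*}$ for the matrix to which (6) is applied.

By (S4) and (S7), $\widetilde A$ lies between $n^{-C}$ and $n^C$ times the diagonal matrix $\bigoplus_\tau(I+D_\tau^{-1})$. After scaling to unit diagonal, we may therefore take $\gamma=(K+1)n^C$, whatever the noise variances. If the constant in $\rho_*$ is large enough, then (a) applies and both $12\gamma^2\delta$ and $\eta'$ are at most $\eta/4$. This proves the two approximation statements.

It remains to count operations. The row count of $B_{\mathcal I}$ follows from that of $S^L_{\rho_*}$. The matrix $\widetilde A$ has $O(\rho_*^d)$ entries per row and spatial range at most $C\rho_*h$. When a column at $\mathbf s_j$ is computed, every later column has radius at most $\rho_*\ell_j$. All vectors needed in (6) thus involve only variables at locations $i$ with $(i,j)\in S^L_{C\rho_*}$. Each variable in $\mathcal I$ is involved in $O((K+1)\rho_*^{d+1})$ columns. If the products are carried out by rows, each involvement costs $O((K+1)\rho_*^{d+1})$. ∎

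### Proof of Theorem 1

We first note that (3) is stable. Suppose that $X$ is symmetric and $X\approx_\eta(W_{\mathcal I_j,\mathcal I_j})^{-1}$ with $\eta\le1/2$. The resulting column has squared $W$-norm at most $1+\eta$, and its diagonal entry is at least $(1-\eta)^{1/2}$ times the optimal one. Its contribution to the divergence therefore exceeds the optimum by at most

$$
\tfrac12\eta-\tfrac12\log(1-\eta)\le2\eta. \tag{S13}
$$

**Part (a).** The Schur complement of the window submatrix of $A$ on time $t$ is $(P_t^K)^{-1}$. Schur complements are monotone and homogeneous, so (5) and Proposition 2(b) give

$$
\widetilde A_{t,t}-\widetilde A_{t,\mathcal P}(\widetilde A_{\mathcal P,\mathcal P})^{-1}\widetilde A_{\mathcal P,t}\approx_{C\eta}W_t.
$$

Replacing the inverse by $B_{\mathcal P}B_{\mathcal P}^\top$ changes the left side by a matrix between $-C\eta\widetilde A_{t,t}$ and $C\eta\widetilde A_{t,t}$. Since $A_{t,t}=Q_t^{-1}+D_t^{-1}$, condition (C4) gives

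$$
W_t\preceq A_{t,t}\preceq\Lambda W_t.
$$

Hence $\widetilde W\approx_{C\eta}W_t$, and the eigenvalues of $B_{\mathcal I}B_{\mathcal I}^\top\widetilde W_{\mathcal I,\mathcal I}$ lie in $[1/(2\Lambda),2]$.

After $k$ iterations, Step 3 gives $v=Xe_j$ with the symmetric matrix

$$
X=\Big(I-\big(I-\tfrac12B_{\mathcal I}B_{\mathcal I}^\top\widetilde W_{\mathcal I,\mathcal I}\big)^k\Big)(\widetilde W_{\mathcal I,\mathcal I})^{-1}.
$$

For $k\ge4\Lambda\log(1/\eta)$, we have $X\approx_{C\eta}([W_t]_{\mathcal I,\mathcal I})^{-1}$. By (S13), the total excess is at most $Cn\eta\le\epsilon$.

For the cost, put $l=\log(n/\epsilon)$, so that $K$ and $\rho_*$ are $O(l)$. Stage 1 costs $O(nl^{3d+1})$, and Step 2 costs $O(nl^{2d+5})$. Each row of $Y$ has $O(l^{2d+2})$ nonzeros, so a product with $\widetilde W_{\mathcal I,\mathcal I}=\widetilde A_{\mathcal I,\mathcal I}-Y_{\mathcal I,:}Y_{\mathcal I,:}^\top$ costs $O(|\mathcal I|l^{2d+2})$. Including its preconditioner, column $j$ costs $O(|\mathcal I_j|l^{2d+4})$. Since $\sum_j|\mathcal I_j|=|S|\ge n$, the total is $O(|S|l^{3d+4})$.

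**Part (b).** The idea is to condition on successively finer sets of past variables. These sets screen increasingly well, and each variable in them carries only a bounded amount of information about $x_t$. All distributions below are conditional on $y_{1:t}$.

For $\rho\ge C$, Proposition 1 with $U=\{\mathbf s_j\}$, $k=0$, $p=1$, and $r=(1+\Lambda)\ell_j$ gives $\delta_j\le q$. By (4), it suffices to prove that $\sum_j\delta_j^2\le Cn\rho^{-d}$.

Split the indices $j\ge2$ into scales $\ell\le\ell_j<2\ell$, where $\ell=2^mh/\Lambda$ and $m\ge0$. If $\rho\ell>\operatorname{diam}\mathcal D$, then $\delta_j=0$. Otherwise, put $R=\rho\ell/8$ and divide the scale into $O(R^{-d})$ groups, each contained in a ball of radius $R$. We claim that every group $\mathcal G$ satisfies

$$
\sum_{j\in\mathcal G}\delta_j^2\le C. \tag{S14}
$$

This gives $\sum_j\delta_j^2\le C\sum_{m\ge0}(\rho2^mh)^{-d}\le Cn\rho^{-d}$, as required.

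Fix a group, and let $\mathbf z$ be the center of its ball. Its locations are $\ell$-separated, so $|\mathcal G|\le C\rho^d$. For $j\in\mathcal G$, the locations in $\mathcal F_j$ are at least $7R$ from $\mathbf z$. Define

$$
R_p=R(1+1/p),\qquad r_p=R/(4C_0p^3),\qquad p=1,\dots,p_*,
$$

where $p_*$ is the largest $p$ with $r_p\ge4\Lambda\ell$. For $\rho\ge C$, we have $p_*\ge\max\{1,c\rho^{1/3}\}$. Also, $h\le r_p/4$ and $\ell_j+h\le r_p$.

Choose a maximal $(r_p/2)$-separated subset of the locations within $R_p+h$ of $\mathbf z$. Let $\mathcal Z_p$ consist of the variables at these locations and at times $\max\{1,t-p\},\dots,t-1$. The union $\mathcal Z_{1:p}$ of the first $p$ sets has at most $Cp^{3d+2}$ elements.

Apply Proposition 1 with $U=\{\mathbf s:|\mathbf s-\mathbf z|\ge R_p\}$, $k=0$, and $r=r_p$, so that $C_0pr_p=R/(4p^2)$. The density assumption is met by $x_{t,1:j-1}$ at time $t$ and by $\mathcal Z_p$ at the earlier times. The location $\mathbf s_j$ and those of $\mathcal Z_{p+1}$ are within $R_{p+1}+h\le R_p-R/(4p^2)$ of $\mathbf z$. Therefore, with $\mathcal Z_{p_*+1}=\emptyset$,

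$$
\operatorname{corr}\big(x_{t,\mathcal F_j},\ \{x_{t,j}\}\cup\mathcal Z_{p+1}\ \big|\ x_{t,1:j-1},\mathcal Z_{1:p}\big)\le q^p. \tag{S15}
$$

Now work in the Hilbert space of centered Gaussian variables. Let $\pi_p$ be the projection on the span of $x_{t,1:j-1}$ and $\mathcal Z_{1:p}$, for $0\le p\le p_*$. If $\delta_j>0$, write $\delta_j=\langle\xi,\zeta\rangle$, where $\xi$ is the normalized residual $(1-\pi_0)x_{t,j}$, and $\zeta$ is the normalized residual of a linear combination of $x_{t,\mathcal F_j}$. Then

$$
\delta_j=\sum_{p=1}^{p_*}\big\langle(\pi_p-\pi_{p-1})\xi,(\pi_p-\pi_{p-1})\zeta\big\rangle+\big\langle(1-\pi_{p_*})\xi,(1-\pi_{p_*})\zeta\big\rangle.
$$

By (S15), $\|(\pi_p-\pi_{p-1})\zeta\|\le q^{p-1}$, the case $p=1$ being trivial. The last inner product is at most $q^{p_*}$. The Cauchy–Schwarz inequality now gives

$$
\delta_j^2\le C\sum_{p=1}^{p_*}q^p\|\pi_p\xi\|^2+2q^{2p_*}. \tag{S16}
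$$

Writing $\mathrm I$ for mutual information, we have

$$
\|\pi_p\xi\|^2\le-\log(1-\|\pi_p\xi\|^2)=2\,\mathrm I(x_{t,j};\mathcal Z_{1:p}\mid x_{t,1:j-1}).
$$

The sets $\mathcal Z_p$ are the same for all $j\in\mathcal G$. By the chain rule, the sum of the right side over $j\in\mathcal G$ is at most $2\,\mathrm I(x_t;\mathcal Z_{1:p})$. Proposition 1 with $U=\mathbb R^d$, $k=0$, and $p=1$ shows that every canonical correlation between $x_t$ and the past is at most $q$. Hence

$$
2\,\mathrm I(x_t;\mathcal Z_{1:p})\le-|\mathcal Z_{1:p}|\log(1-q^2)\le Cp^{3d+2}.
$$

Summing (S16) over the group gives $C\sum_pq^pp^{3d+2}+C\rho^dq^{c\rho^{1/3}}\le C$, which is (S14).

**Part (c).** Consider the window of lag $K$, with the window submatrix of $A$ as its precision, and the window pattern of radius $\rho$. By (4) and (S12), the optimal divergence on this pattern is at most $C(K+1)ne^{-c\rho}$.

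Set $\eta=e^{-\rho}$. For each column, with support $\mathcal I$, use (3) with $X=B_{\mathcal I}B_{\mathcal I}^\top$. By Proposition 2(b) and (S13), this adds at most $2(K+1)n\eta$. The column supports have total size $O(K^2n\rho^d\log n)$, and $\rho_*=O(\rho+\log n)$, so Proposition 2(b) also gives the stated cost.

Let $F$ consist of the time-$t$ rows of this factor. Its columns for time $t-k$ form a matrix $L_k\in\mathcal M(S_\rho^L)$, where $L_k=0$ if $k\ge t$. Thus $FF^\top=\sum_kL_kL_k^\top$. Marginalization does not increase the divergence, so $\mathrm{KL}(FF^\top\|P_t^K)\le Cne^{-c\rho}$. Finally, by (5),

$$
\begin{aligned}
\mathrm{KL}(FF^\top\|P_t)-\mathrm{KL}(FF^\top\|P_t^K)
&=\tfrac12\operatorname{tr}\big[(P_t^{-1}-(P_t^K)^{-1})FF^\top\big]+\tfrac12\log\frac{\det P_t}{\det P_t^K}\\
&\le-\tfrac n2\log(1-q^{2K+2})\le Cne^{-c\rho}.\qquad∎
\end{aligned}
$$

### Proof of Proposition 3

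Both models have $Q_t=Q$, no data after time $1$, and $Q\preceq P_2\preceq2Q$. We first reduce the problem to finding large conditional covariances between distant fine-scale locations.

*Reduction.* Let $\mathcal L=\{j:\ell_j\le5h\}$, which is a final segment of the ordering. The remaining locations are $6h$-dense in $\mathbb R^d$. By (S2) and (S4), the eigenvalues of $(Q^{-1})_{\mathcal L,\mathcal L}$ and $(W_2)_{\mathcal L,\mathcal L}$ lie between $ch^{-\beta}$ and $Ch^{-\beta}$. Denote the inverses of these two matrices by $G$ and $\Gamma$. They are the conditional covariances of $w_2$ and $x_2$ on $\mathcal L$, given their values off $\mathcal L$. Proposition 1 for one time point gives

$$
|G_{ii'}|\le Ch^\beta e^{-c|\mathbf s_i-\mathbf s_{i'}|/h}. \tag{S17}
$$

Write $\Gamma=ZZ^\top$, where $Z$ is the trailing block of the Cholesky factor of $P_2$. Let $Z'$ be the part of $Z$ outside $S_\rho^L$. By (S5) and (4),

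$$
\|Z'\|_F^2\le Ch^\beta\sum_j\delta_j^2\le Ch^\beta\,\mathrm{OPT}_2(S^L_\rho).
$$

If $i,i'\in\mathcal L$ are at least $10\rho h$ apart, no column of the pattern indexed by $\mathcal L$ contains both. Hence $|\Gamma_{ii'}|\le\|Z'_{i,:}\|\Gamma_{i'i'}^{1/2}+\|Z'_{i',:}\|\Gamma_{ii}^{1/2}$. For any family of disjoint pairs of this kind, it follows that

$$
\mathrm{OPT}_2(S_\rho^L)\ge ch^{-2\beta}\sum_{\text{pairs }(i,i')}\Gamma_{ii'}^2. \tag{S18}
$$

*Choice of pairs.* Every point $\mathbf s\in\mathcal D$ more than $3h$ from $\partial\mathcal D$ is within $4h$ of a location in $\mathcal L$. Indeed, for a unit vector $\mathbf e$, the locations nearest to $\mathbf s$ and $\mathbf s+3h\mathbf e$ are distinct and at most $5h$ apart, so the later one belongs to $\mathcal L$.

Let $\omega\le1/13$ be a small constant, to be fixed below, and put $R=\rho h/\omega$. The upper bound on $\rho$ ensures that $R$ is small. Choose a maximal $8R$-separated set of centers among the points of $\mathcal D$ at least $4R$ from the boundary. There are at least $cR^{-d}$ centers.

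For each center $\mathbf z$, choose $i,i'\in\mathcal L$ within $4h$ of the two points $\mathbf z\pm9\rho h\mathbf e$. These locations are within $R$ of $\mathbf z$, and their distance is between $10\rho h$ and $26\omega R$. Let $\mathcal T$ be the union of the pairs. It is $9R$-dense in $\mathbb R^d$, even after one element is removed.

For each center, let $\varphi$ be a bump that equals one within $R$ of $\mathbf z$ and vanishes beyond $2R$. If $\lambda\ge R$, then $\|\varphi\|^2\le CR^{-\beta}$.

**Part (a).** Take $\lambda=R$, $a_t(u,u)=\|u\|^2$, no observations, and

$$
H_t=H=\theta_0(h/R)^{\beta/2}\operatorname{diag}(\mathbf 1_{\mathcal T}).
$$

By (S4), and by (S2) on the disjoint balls of radius $R$ around the centers,

$$
\|Hv\|^2_{Q^{-1}}\le C\theta_0^2R^{-\beta}\sum_{i\in\mathcal T}v_i^2\le C\theta_0^2\|v\|^2_{Q^{-1}}.
$$

For a small constant $\theta_0$, we thus have $HQH^\top\preceq Q/2$, so (C3) and (C4) hold.

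For each pair, testing with $\varphi$ gives $Q_{ii},Q_{i'i'}\ge cR^\beta$. By (S2), $Q_{ii}+Q_{i'i'}-2Q_{ii'}\le C\omega R^\beta$. These constants do not depend on $\omega$, so we can fix $\omega$ such that $Q_{ii'}\ge cR^\beta$.

Because $Hx_1$ is supported on $\mathcal L$ and independent of $w_2$, we have exactly $\Gamma=G+(HQH^\top)_{\mathcal L,\mathcal L}$. By (S17), $\Gamma_{ii'}\ge h^\beta(c-Ce^{-c\rho})\ge ch^\beta$ for $\rho\ge C$. There are at least $cn\rho^{-d}$ pairs, so (S18) proves (a).

**Part (b).** Conditions (C3) and (C4) hold because $H_t=I/2$. Observe the locations $\mathcal T$ at time $1$. The optimum is continuous in the noise variances as they tend to zero, so it suffices to treat the noiseless limit.

Let $J=I_{:,\mathcal T}$ and $\Theta=(Q_{\mathcal T,\mathcal T})^{-1}$. In the limit, $P_2=\frac54Q-\frac14QJ\Theta J^\top Q$, and the Woodbury identity gives

$$
W_2=\tfrac45\big(Q^{-1}+\tfrac14J\Theta J^\top\big),\qquad\Gamma_{\mathcal T,\mathcal T}=\tfrac54\big((G_{\mathcal T,\mathcal T})^{-1}+\tfrac14\Theta\big)^{-1}. \tag{S19}
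$$

The quantity $v^\top\Theta v$ is the minimal energy of an interpolant of $v$ on $\mathcal T$. Disjoint bumps of radius $\rho h$ give $\|\Theta\|_2\le C(\rho h)^{-\beta}$. For each pair, the bump $\varphi$ gives

$$
\Theta_{ii}+\Theta_{i'i'}+2\Theta_{ii'}\le CR^{-\beta}.
$$

If $u(\mathbf s_i)=1$ and $u$ vanishes on the rest of $\mathcal T$, then (S2) with $r=9R$, applied to the pair, gives $1\le C\omega R^\beta\|u\|^2$. Thus $\Theta_{ii}\ge c\omega^{-1}R^{-\beta}$, and the same holds for $i'$. These constants do not depend on $\omega$, so we can fix $\omega$ such that $\Theta_{ii'}\le-R^{-\beta}$.

By (S17), $G_{\mathcal T,\mathcal T}$ differs from its diagonal by at most $Ch^\beta e^{-c\rho}$ in operator norm. Expanding the inverse in (S19) gives

$$
\tfrac45\Gamma_{ii'}=-\tfrac14G_{ii}\Theta_{ii'}G_{i'i'}+O\big(h^\beta(e^{-c\rho}+\rho^{-2\beta})\big)\ge ch^\beta\rho^{-\beta}
$$

for $\rho\ge C$. By (S18), $\mathrm{OPT}_2(S^L_\rho)\ge cn\rho^{-d-2\beta}=cn\rho^{d-4s}$. ∎

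### Proof of Proposition 4

By (5) and Proposition 2(b), $F_tF_t^\top\approx_{C\eta}P_t$, and the cost is as stated. In particular, $\mathrm{KL}(F_tF_t^\top\|P_t)\le Cn\eta^2$.

Let $\mu_t$ be the exact forecast mean, and put $g_t=\widehat\nu_t-\nu_t$ and $g_0=0$. Subtracting the exact update from the approximate one gives

$$
g_t=P_t\Sigma_t^{-1}H_tg_{t-1}+(F_tF_t^\top-P_t)D_t^{-1}(y_t-\mu_t-H_tg_{t-1}).
$$

By $P_t\preceq\Sigma_t$ and (S6), the first term has $W_t$-norm at most

$$
\|H_tg_{t-1}\|_{\Sigma_t^{-1}}\le\theta\|g_{t-1}\|_{W_{t-1}}.
$$

Since $D_t^{-1}P_tD_t^{-1}\preceq D_t^{-1}$, the second term has $W_t$-norm at most $C\eta\|y_t-\mu_t-H_tg_{t-1}\|_{D_t^{-1}}$. By (C4) and (S4),

$$
\mathbb E\|y_t-\mu_t\|^2_{D_t^{-1}}\le Cn/d_*,\qquad D_t^{-1}\preceq(Cn/d_*)\Sigma_t^{-1}.
$$

Hence $m_t=(\mathbb E\|g_t\|_{W_t}^2)^{1/2}$ satisfies

$$
m_t\le\theta m_{t-1}+C\eta(n/d_*)^{1/2}(1+m_{t-1}).
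$$

If the constant in $\eta$ is small enough, the coefficient of $m_{t-1}$ is at most $(1+\theta)/2<1$, so $\sup_tm_t^2\le C\eta^2n/d_*$. The expected divergence equals $\mathrm{KL}(F_tF_t^\top\|P_t)+m_t^2/2$, which is then at most $\epsilon$. ∎
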